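# THREE SQUARES SEPARATE TWO LAYERS OF LINEAR SELF-ATTENTION FROM TWO FIXED STEPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A recent theorem states that two layers of linear self-attention achieve lower risk than any two fixed preconditioned gradient steps on an ensemble of three context covariances and on a neighbourhood of it. The existing proof perturbs an optimal affine rule. We give a shorter proof by writing down a two-layer model that is exactly Bayes optimal. The first layer rescales the inputs and the second takes one gradient step, so the effective preconditioner is a perfect square. This square equals the ridge preconditioner at three scales because $1\cdot6^2=4\cdot3^2=9\cdot2^2$. The proof needs no optimisation or differentiation and holds in every dimension and at every noise level.

## 1 INTRODUCTION

With suitably restricted weights, each layer of linear self-attention (LSA) performs one step of preconditioned gradient descent on the examples in its context (von Oswald et al., 2023; Ahn et al., 2023). The main theorem of Anonymous (2026, Theorem 2) shows that this description is already incomplete at depth two once the restriction is removed. On an explicit three-atom ensemble, and on all nearby ensembles, an unrestricted two-layer model outperforms every pair of fixed steps.

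The original proof starts from the best affine preconditioner, embeds it in a three-parameter family of models, and finds a direction in which the risk decreases. We instead choose the three atoms so that a very small model equals the Bayes predictor. The best competitor then never has to be found.

1. **A direct proof.** We prove every part of the theorem. One arithmetic identity replaces the perturbation argument.
2. **A stronger conclusion.** The separating model has closed-form weights and zero excess risk. As a consequence, the separation also survives anisotropic perturbations of the atoms.

## 2 RELATED WORK

**Attention as preconditioned descent.** The equivalence between canonical LSA and preconditioned gradient descent is Lemma 1 of Ahn et al. (2023), which builds on von Oswald et al. (2023). We repeat the short calculation for two layers. Our first layer is the input transformation of the GD++ algorithm of von Oswald et al. (2023), analysed further by Ahn et al. (2023) and Vladymyrov et al. (2024). Transforming the inputs and then taking a single gradient step is also a known design. Lutz et al. (2025) discuss it and relate the transformation to the Newton–Schulz iteration. Fitting a two-layer model to a finite family of tasks has a precedent in Vladymyrov et al. (2024), who recover ridge regression at two noise levels as the context length tends to infinity.

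**Separations.** Gatmiry et al. (2024) prove depth lower bounds for restricted and unrestricted attention by rescaling a noiseless regression instance. The closest work is Anonymous (2026). From it we take the statement, the use of isotropic atoms, and the observation that an affine rule cannot match a strictly convex one at three points. Our contribution is the choice of atoms at which the squared preconditioner is exact, and the shorter proof that results.

## 3 SETTING

**Tasks.** The weight vector $w$ and the query $x_q$ have law $\mathcal N(0,I_d)$. Labels are $y_i=w^\top x_i+\tau\varepsilon_i$ for $i\in\{1,\dots,n,q\}$, with standard normal noise. The weight vector, query, noise variables and design $(x_1,\dots,x_n)$ are independent. Put
$$\hat\Sigma=\frac1n\sum_{i=1}^n x_ix_i^\top,\qquad b=\frac1n\sum_{i=1}^n x_iy_i,\qquad \lambda=\frac{\tau^2}{n}.$$
A predictor $\hat y=x_q^\top\Gamma(\hat\Sigma)b$ has *effective preconditioner* $\Gamma$. Its risk is $\mathbb E(\hat y-y_q)^2$, and its excess over the Bayes risk is written $\mathcal E(\Gamma)$.

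**Architecture.** The context tokens are $z_i=(x_i;y_i)$ and the query token is $(x_q;0)$. A layer with weights $P,Q\in\mathbb R^{(d+1)\times(d+1)}$ acts on every token by
$$z\mapsto z+PSQz,\qquad S=\frac1n\sum_{i=1}^n z_iz_i^\top,$$
where $S$ is computed from the context tokens entering that layer. The model outputs minus the final label coordinate of the query. A layer is *canonical* if $P=\mathrm{diag}(0_{d\times d},1)$ and $Q=\mathrm{diag}(A,0)$ for some $A\in\mathbb R^{d\times d}$.

**Three-atom ensembles.** Such an ensemble has $\hat\Sigma=s_kI$ with probability $\pi_k>0$, where $0<s_1<s_2<s_3$. This requires $n\ge d$. One realisation is $x_i=\sqrt{ns_k}\,e_i$ for $i\le d$ and $x_i=0$ otherwise. Neighbourhoods are taken in the parameters $(s,\pi,\lambda)$.

**The two-step class.** Start at $w_0=0$ and apply $w_{j+1}=w_j+M_j(b-\hat\Sigma w_j)$ twice, with arbitrary fixed matrices $M_0,M_1$. The predictors $x_q^\top w_2$ form the class $\mathcal O_2^{\mathrm{fix}}$. Their preconditioners are
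$$\Gamma(\hat\Sigma)=M_0+M_1-M_1\hat\Sigma M_0.\tag{1}$$

## 4 THEORY

The following statement contains Theorem 2 of Anonymous (2026). Appendix A proves it from the definitions above.

**Theorem 1 (Depth-two expressivity and separation).**

*(i) Two canonical layers represent exactly $\mathcal O_2^{\mathrm{fix}}$.*

*(ii) Two unrestricted layers represent the quadratic preconditioner $\eta(\hat\Sigma-tI)^2$ for all non-zero $\eta$ and $t$. The unrestricted class strictly contains $\mathcal O_2^{\mathrm{fix}}$.*

*(iii) Take any $\lambda\ge0$, any $\rho>\lambda$, and any positive probabilities on the atoms*
$$s_k=k^2\rho-\lambda,\qquad k=1,2,3.$$
*The Bayes preconditioner at $\hat\Sigma=sI$ is $\gamma^\star(s)I$, where $\gamma^\star(s)=(s+\lambda)^{-1}$. Each member of $\mathcal O_2^{\mathrm{fix}}$ is affine in $s$, matches $\gamma^\star$ at no more than two scales, and has positive excess risk. The two-layer model in (ii) with*
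$$t=7\rho-\lambda,\qquad \eta=\frac1{36\rho^3}$$
*has zero excess risk. On an open neighbourhood of this ensemble, its risk is strictly below the infimum of the risk over $\mathcal O_2^{\mathrm{fix}}$.*

For example, $\lambda=1$ and $\rho=2$ give the atoms $1,7,17$ and the preconditioner $(s-13)^2/288$. Its values at the atoms are $\frac12,\frac18,\frac1{18}$, which are those of $1/(s+1)$.

The neighbourhood can also be taken among matrix-valued atoms. This extension is not used in Theorem 1.

**Corollary 2 (Anisotropic atoms).** *Let $\hat\Sigma=C_k\succ0$ with probability $\pi'_k$, and let the ridge parameter be $\lambda'$. The model in Theorem 1(iii) has risk strictly below the infimum over $\mathcal O_2^{\mathrm{fix}}$ whenever $(C_1,C_2,C_3,\pi',\lambda')$ is sufficiently close to $(s_1I,s_2I,s_3I,\pi,\lambda)$.*

## 5 DISCUSSION

The construction is easiest to see with $\lambda=0$ and $\rho=1$. The inputs then have size $u\in\{1,2,3\}$, and the first layer sends $u$ to $u(7-u^2)/7$. The three images are $6/7$, $6/7$ and $-6/7$. Every context therefore reaches the second layer with the same covariance, and a single fixed step solves all of them. The sign on the third atom appears in both the context and the query, so it cancels. Shifting the atoms and $t$ by $\lambda$ handles noise.

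The separation argument of Anonymous (2026) has five steps that are absent here:

- It derives a cubic preconditioner from a first layer that changes both inputs and labels.
- It introduces the risk-minimising affine rule and the orthogonality relations of its residual.
- It determines the sign of that rule's slope.
- It realises the rule by scalar weights, using a discriminant condition.
- It differentiates in a third weight and shows by a dimension count that the risk has non-zero derivative.

All five are replaced by equation (3) of Appendix A.

Dropping the fourth step also removes a dependence on the read-out sign. That step uses the family $a_1+a_2+a_1a_2s$, which contains every decreasing affine function. With the negated read-out, the scalar family is $m_0+m_1-m_0m_1s$. This contains $c_0+c_1s$ only when $c_0^2\ge-4c_1$, so it omits, for instance, the tangent $\frac34-\frac s4$ to $1/(s+1)$. Our proof does not need any particular affine rule to be realisable.

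## 6 LIMITATIONS

Exact Bayes optimality relies on the spacing of the atoms. The original perturbation argument is phrased for an unspecified triple, whereas the theorem asserts one explicit ensemble and a neighbourhood. We prove that assertion and make no claim about all triples. The result concerns representable predictors and does not show that training finds these weights.

## A PROOFS

**Proof of Theorem 1.** *Canonical layers.* A canonical layer with $A=-M^\top$ keeps each input $x$ and subtracts $x^\top Mb$ from its label, where $b$ is the current cross-moment. A first layer with $M=M_0$ therefore replaces $b$ by $b-\hat\Sigma M_0b$. After a second layer with $M=M_1$, the output is
$$x_q^\top M_0b+x_q^\top M_1(b-\hat\Sigma M_0b).$$
This is (1) with $M_0,M_1$ arbitrary, which proves (i).

*The square.* Give the first layer the weights $P=\mathrm{diag}(I,0)$ and $Q=-P/t$. It keeps all labels and multiplies all inputs by the symmetric matrix $H=I-\hat\Sigma/t$. Thus $x_q$ becomes $Hx_q$ and $b$ becomes $Hb$. A canonical second layer with $M=\eta t^2I$ gives the output
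$$\eta t^2(Hx_q)^\top(Hb)=\eta\,x_q^\top(\hat\Sigma-tI)^2b.$$
This polynomial has degree five in the context inputs, while every member of $\mathcal O_2^{\mathrm{fix}}$ has degree at most three. Together with (i), this proves (ii).

*Risk.* Given the context, $w$ has density proportional to $\exp\big(-\tfrac12\|w\|^2-\tfrac1{2\tau^2}\sum_i(y_i-w^\top x_i)^2\big)$. Completing the square gives the mean $(\hat\Sigma+\lambda I)^{-1}b$. When $\tau=0$, this expression is $w$ itself. The Bayes preconditioner is therefore $(\hat\Sigma+\lambda I)^{-1}$.

Excess risk is the mean squared distance from the Bayes prediction. Since $b=\hat\Sigma w+\frac\tau n\sum_i\varepsilon_ix_i$ has second moment $\hat\Sigma^2+\lambda\hat\Sigma$ given the design,
$$\mathcal E(\Gamma)=\mathbb E\big\|\big(\Gamma(\hat\Sigma)-(\hat\Sigma+\lambda I)^{-1}\big)b\big\|^2=\sum_{k=1}^3\omega_k\big\|\Gamma(s_kI)-\gamma^\star(s_k)I\big\|_F^2\tag{2}$$
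on any three-atom ensemble, where $\omega_k=\pi_ks_k(s_k+\lambda)>0$.

*Separation.* We have $k^2(k^2-7)^2=36$ for $k=1,2,3$. At the stated atoms and weights, it follows that
$$\eta(s_k-t)^2=\frac{(k^2-7)^2}{36\rho}=\frac1{k^2\rho}=\gamma^\star(s_k).\tag{3}$$
The two-layer model thus has zero excess risk.

On any three-atom ensemble, write $s_2=\theta s_1+(1-\theta)s_3$ with $0<\theta<1$. Strict convexity of $\gamma^\star$ gives
$$g=\theta\gamma^\star(s_1)+(1-\theta)\gamma^\star(s_3)-\gamma^\star(s_2)>0.$$
The same combination vanishes for an affine function, and the absolute values of its coefficients sum to two. Any affine function therefore misses $\gamma^\star$ by at least $g/2$ at one of the three scales. For a member of $\mathcal O_2^{\mathrm{fix}}$, each diagonal entry of $\Gamma(sI)$ is affine by (1), so (2) gives
$$\inf_{\mathcal O_2^{\mathrm{fix}}}\mathcal E\ \ge\ \frac{d\,g^2}{4}\min_k\omega_k\ >\ 0.\tag{4}$$
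The explicit lower bound in (4) and the excess risk of our model, with its weights held fixed, are both continuous in $(s,\pi,\lambda)$. At the stated ensemble the first is positive and the second is zero. The first therefore exceeds the second on an open neighbourhood, which proves (iii). □

**Remark (Generic weights).** As observed by Anonymous (2026), the quadratic dependence holds on an open dense set of weights. Any two-layer output is a polynomial in $S$ and $x_q$ whose coefficients are polynomials in the weights. By (ii), some monomial that is quadratic in $\hat\Sigma$ and linear in each of $b$ and $x_q$ has a coefficient that is not identically zero. That coefficient is non-zero on an open dense set.

**Proof of Corollary 2.** The first equality in (2) holds for matrix-valued atoms, with $\mathbb E[bb^\top\mid\hat\Sigma=C_k]=C_k^2+\lambda'C_k$. The excess risk of our model therefore tends to zero as the ensemble approaches that of Theorem 1(iii).

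Suppose the corollary fails. Then there are ensembles converging to that one, and a member of $\mathcal O_2^{\mathrm{fix}}$ for each, whose excess risks also tend to zero. The matrices $\pi_k'(C_k^2+\lambda'C_k)$ converge to $\omega_kI\succ0$, so the preconditioners of these members satisfy $\Gamma(C_k)\to\gamma^\star(s_k)I$.

Let $\theta$ and $g$ be the values for the limiting ensemble, and set
$$U=\theta C_1+(1-\theta)C_3-C_2\to0,\qquad V=C_2-C_1\to3\rho I.$$
By (1),
$$M_1UM_0\to-gI,\qquad M_1VM_0\to\big(\gamma^\star(s_1)-\gamma^\star(s_2)\big)I.$$
Multiplicativity of the determinant gives
$$\det(M_1UM_0)\det V=\det(M_1VM_0)\det U.$$
The left side tends to $(-3\rho g)^d\ne0$ and the right side tends to zero, a contradiction. □
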